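# Near-Optimal Fixed Clocks for Linear Relaxation Networks and Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clocked network updates its $N$ blocks of neurons in an order fixed before the objective function is known. We ask how good such an order can be when the updates act as positive self-adjoint contractions of a Hilbert space. This covers block relaxation of convex quadratic objectives (Gauss–Seidel and Kaczmarz iteration). It also covers heat-bath dynamics for arbitrary multimodal objectives (Boltzmann machines and Gibbs sampling), with error measured by the $\chi^2$ divergence.

If the randomly ordered update has spectral gap $\lambda/N$, it halves the error in $O(1/\lambda)$ sweeps. The cyclic order can need $N^2$ times as many. We construct an explicit periodic clock, depending only on $N$, which halves the error of every such network within
$$e^{O(\sqrt{\log N})}\left(1/\lambda+\sqrt{N/\lambda}\right)$$
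sweeps. Thus one deterministic order is within a factor $N^{o(1)}$ of the random order whenever $\lambda\le 1/N$.

For every $\lambda\le1/2$ we show that no fixed clock improves this worst-case bound by more than the factor $e^{O(\sqrt{\log N})}$, even for single-neuron relaxation of convex quadratics. For strictly convex quadratics and for Gaussian Gibbs samplers we obtain the same conclusion when also $\lambda\le N^{-1/3}$. We determine the tradeoff between the period of a clock and its speed to the same accuracy, for periods of at least $e^{C\sqrt{\log N}}$ sweeps.

## 1 INTRODUCTION

Mjolsness and Miranker [MM98a, MM98b] proposed that the dynamics of a relaxation network should itself be the solution of an optimization problem, in which computational cost is weighed against progress over a whole class of objectives. They describe two ways to share hardware among blocks of neurons. A *clock* releases the blocks in a fixed cycle, possibly with nested loops. An *attention mechanism* examines the state and releases the block that promises most. Clocks are easy to build, whereas attention needs data-dependent switching, whose reduction to clocked circuitry they leave open. Their meta-optimality theorem concerns the motion of individual neurons under a unimodal objective, and does not address the order of the phases.

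Here we solve the meta-optimization problem for that order, up to a factor $N^{o(1)}$, for linear networks and for stochastic networks. The solution tells us how much is lost by doing without attention altogether.

Earlier work suggests that the loss is large. Greedy and random selection share a worst-case rate [SV09, LL10, NSL+15]. Sun and Ye [SY21] found quadratic objectives on which cyclic relaxation is slower than this by a factor of order $N^2$. Their matrices are invariant under permutations, so reordering the sweep does not help. Xiao, Xiao and Sun [XXS19] asked whether symmetrized orders close the gap, and showed that a forward sweep followed by a backward sweep still loses $N^2$. Fresh random permutations repair that particular example [LW19]. Orders chosen at random or fitted to the matrix have bounds that depend on its largest eigenvalue [OZ17].

The same question arises for Gibbs samplers, as the comparison of systematic and random scans [HDMR16, CLM25]. There too the sharp worst-case loss in spectral gap for a cyclic scan is of order $N^2$ [GM24].

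We reduce $N^2$ to $N^{o(1)}(1+\sqrt{N\lambda})$ with an order that uses no randomness and no knowledge of the objective.

### 1.1 The Cost of a Clock

A *system* consists of a nonzero real Hilbert space and self-adjoint operators $R_1,\dots,R_N$ on it, with $0\preceq R_i\preceq I$ and $N\ge2$. Updating block $i$ replaces the error $x$ by $U_ix$, where $U_i=I-R_i$. The system has *gap at least* $\lambda>0$ if
$$S\equiv\sum_{i=1}^N R_i\succeq\lambda I. \tag{1}$$
Necessarily $\lambda\le N$.

A *clock* is a sequence $w_1,w_2,\dots$ of letters from $\{1,\dots,N\}$. It generates the trajectory $x_t=U_{w_t}x_{t-1}$. Each update has unit cost, and we call $N$ updates a *sweep*, whichever letters they use. Our meta-objective is the worst-case halving time
$$K_w(\lambda)=\min\Big\{t/N:\ \|x_t\|^2\le\tfrac12\|x_0\|^2\ \text{ for all } x_0 \text{ and all systems of gap at least }\lambda\Big\}. \tag{2}$$

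We shall prove that, for $\lambda\le1/2$, the least possible value of $K_w(\lambda)$ is
$$\frac1\lambda+\sqrt{\frac N\lambda} \tag{3}$$
up to a factor $e^{O(\sqrt{\log N})}$, and that a single periodic clock attains it for all $\lambda$ at once. If the period is limited to $p$ sweeps, where $p\ge e^{C\sqrt{\log N}}$ for an absolute constant $C$, the term $N/(p\lambda)$ must be added to (3).

### 1.2 Outline

Section 2 puts linear and stochastic networks in the form above. Section 3 constructs the clock and proves the upper bound (Theorem 1). Section 4 builds a slow network for any given clock and proves the lower bound (Theorem 2). Section 5 summarizes the results and what remains open.

## 2 RELAXATION AS A PRODUCT OF OPERATORS

### 2.1 Linear Networks

With linear transfer functions the network objective is
$$E(\mathbf v)=\tfrac12\mathbf v^{T}A\mathbf v-\mathbf h^{T}\mathbf v .$$
Suppose that $A$ is positive semidefinite and that $E$ has a minimizer $\mathbf v^*$. Take the state space modulo $\ker A$, with inner product $\langle x,y\rangle=x^TAy$. The error $x=\mathbf v-\mathbf v^*$ then satisfies $E(\mathbf v)-E(\mathbf v^*)=\frac12\|x\|^2$.

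Minimizing $E$ over block $i$, with the other neurons clamped, subtracts from $x$ its orthogonal projection $R_ix$ onto the span of that block's coordinates. These are the subspace terms of [MM98b], and the blocks may overlap. One may instead run the linear Hopfield/Grossberg dynamics on the block for a fixed time. The resulting $U_i$ is the exponential of a negative semidefinite self-adjoint operator, so this also gives a system.

For exact relaxation of single neurons, the gap is the smallest nonzero eigenvalue of $A$ after scaling to unit diagonal. Conversely, let $a_1,\dots,a_N$ be nonzero vectors and let $R_i$ project onto the line through $a_i$. On the span of the $a_i$ this is Kaczmarz iteration. It is also single-neuron relaxation for the Gram matrix $A_{ij}=\langle a_i,a_j\rangle$, through the isometry $\mathbf v\mapsto\sum_i v_ia_i$. We call it a *system of lines*. Its objective is strictly convex exactly when the $a_i$ are linearly independent.

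### 2.2 Stochastic Networks

Now let $E$ be any objective, on discrete or continuous neurons, for which $\pi\propto e^{-E}$ is a probability distribution. A heat-bath update resamples one block from its conditional distribution under $\pi$.

If the current distribution is $\nu$, take the error to be $x=d\nu/d\pi-1$ in the mean-zero subspace of $L^2(\pi)$. Then $\|x\|^2=\chi^2(\nu\,\|\,\pi)$. The update $U_i$ is conditional expectation given the neurons outside the block, which is an orthogonal projection. Any $\pi$-reversible kernel with nonnegative spectrum, such as a lazy Metropolis update, is equally admissible.

The random scan has operator $I-S/N$. So the best $\lambda$ in (1) is exactly $N$ times the spectral gap of the random scan.

### 2.3 The Benchmark

Since $I-U_i^2=2R_i-R_i^2\succeq R_i$, we have
$$\|x\|^2-\|U_ix\|^2\ge\langle x,R_ix\rangle. \tag{4}$$
By (1), the average of the right side over $i$ is at least $\lambda\|x\|^2/N$. An attention mechanism that picks the best block of a linear network therefore multiplies $\|x\|^2$ by at most $1-\lambda/N$ at each update. A random choice does the same in expectation. The benchmark for a clock is thus $O(1/\lambda)$ sweeps.

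## 3 A NESTED CLOCK

A long succession of slightly different projections can carry a vector a long way while hardly shortening it. The vector may then be orthogonal to each block at just the moment when that block is updated. We limit this motion by mirroring the sequence of updates at many scales. We then vary the order of the underlying sweeps, so that the remaining motion cannot keep the error hidden from all of them.

### 3.1 Construction

Let $m=\lceil\log_2N\rceil$ and $n=2^m$. Add $n-N$ idle letters with $R_i=0$. They may be deleted from the finished clock, which can only make it faster.

#### 3.1.1 The Base Sequence

Rename the letters $0,\dots,n-1$ and identify them with the field of $n$ elements, in such a way that addition is bitwise exclusive or. For $r\neq0$ let
$$\sigma_r=(r\cdot0,\ r\cdot1,\ \dots,\ r\cdot(n-1)),$$
with products taken in the field, and put $\sigma_0=\sigma_1$. Each $\sigma_r$ is a permutation of the letters. The *base sequence* $c_0,\dots,c_{n^2-1}$ is the concatenation $\sigma_0\sigma_1\cdots\sigma_{n-1}$.

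A *dyadic interval* is a set of positions $\{a\tau,\dots,(a+1)\tau-1\}$, where $a$ is an integer and $\tau$ is a power of two. For $\tau\le n$ and $r\ne0$, two distinct letters $i,j$ lie in the same dyadic interval of length $\tau$ within $\sigma_r$ exactly when $r^{-1}(i+j)\in\{1,\dots,\tau-1\}$. Hence
$$\text{each pair of distinct letters shares such an interval for exactly }\tau-1\text{ values of } r\ne0. \tag{5}$$
This is the familiar pairwise property of universal hashing [CW79].

#### 3.1.2 Mirroring

Put
$$q=\lceil\sqrt m\,\rceil,\qquad b=2^q,\qquad H=\lceil 2m/q\rceil,\qquad \tau_\ell=\min(b^\ell,n^2)\quad(0\le\ell\le H).$$
Both $b$ and $2^H$ are $e^{O(\sqrt{\log N})}$.

A *node of level* $\ell$ is a dyadic interval of length $\tau_\ell$ in the base sequence. The nodes form a tree of depth $H$ in which each node has at most $b$ children. We assign a word $W(J)$ to each node $J$. A leaf $\{t\}$ gets the one-letter word $c_t$. A node with children $J_1,\dots,J_s$, from left to right, gets
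$$W(J)=W(J_1)\cdots W(J_s)\,W(J_s)\cdots W(J_1). \tag{6}$$
A word of level $\ell$ has length $2^\ell\tau_\ell$.

The *nested clock* repeats the word of the root forever. For every $\ell$, it is a concatenation of words of level $\ell$. In the notation of [MM98b], (6) is a nested clocked sum with no control terms. The recursion resembles Bennett's scheme for reversible computation [Ben89], in which a similar doubling at each level is balanced against the branching.

### 3.2 The Loss During One Word

Let $U_J$ be the product of the updates in $W(J)$. Fix a node $G$ of level $\ell$ whose length is $\tau_\ell=kn$ with $k\geq1$. It consists of $k\le n$ whole permutations. Fix a vector $x$, and let
$$D=\|x\|^2-\|U_Gx\|^2$$
be its *loss* under $W(G)$. We seek a lower bound on $D$.

#### 3.2.1 Displacements

Every $U_J$ is self-adjoint with $0\preceq U_J\preceq I$. This holds at the leaves. If it holds for the children of $J$, then (6) gives $U_J=B^*B$ with the contraction $B=U_{J_s}\cdots U_{J_1}$. Since $(1-u)^2\le1-u^2$ on $[0,1]$, it follows that
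$$\|y-U_Jy\|^2\le\|y\|^2-\|U_Jy\|^2\qquad\text{for every }y. \tag{7}$$
So a mirrored word, however long, cannot move a vector without a corresponding loss.

Run $W(G)$ from $x$. For each node $J\subseteq G$, consider the first execution of $W(J)$. For $J\neq G$ this lies in the forward half of the first execution of its parent $J'$. Let $x_J$ be the state just before that execution, and let $D_J$ be the decrease in squared norm during it. Thus $x_G=x$. First executions of different nodes of one level are disjoint in time, and no update increases the norm. Therefore
$$\sum_{J\subseteq G\text{ of level }j}D_J\le D\qquad\text{for each } j. \tag{8}$$

For $J\ne G$ put $z_J=x_J-x_{J'}$. This is the sum of the displacements caused by the siblings to the left of $J$. By (7) and the Cauchy–Schwarz inequality, $\|z_J\|^2$ is at most $b$ times the sum of $D_{J''}$ over the children $J''$ of $J'$. Summing over $J$ and using (8) gives
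$$\sum_{J\subset G\text{ of level }j}\|z_J\|^2\le b^2D\qquad(0\le j<\ell). \tag{9}$$

For a leaf, the difference $x_{\{t\}}-x$ is the sum of $z_J$ over the nodes $J\subsetneq G$ containing $t$. Given any vectors $f_t$ for $t\in G$, write $f(J)=\sum_{t\in J}f_t$. Then
$$\sum_{t\in G}\langle f_t,x_{\{t\}}-x\rangle=\sum_{J\subsetneq G}\langle f(J),z_J\rangle .$$
Applying Cauchy–Schwarz and (9) at each level, we obtain:

**Lemma 1.** For any vectors $f_t$, $t\in G$,
$$\Big|\sum_{t\in G}\langle f_t,x_{\{t\}}-x\rangle\Big|\le b\sqrt D\ \sum_{j=0}^{\ell-1}\Big(\sum_{J\subset G\text{ of level }j}\|f(J)\|^2\Big)^{1/2}. \tag{10}$$

#### 3.2.2 Sums over Intervals

Now attach a vector $d_i$ to each letter, let $u=\sum_id_i$, and take $f_t=d_{c_t}/k$. Each letter occurs $k$ times in $G$, so $f(G)=u$.

Let $d_i'=d_i-u/n$ and $f_t'=d'_{c_t}/k$. Then
$$\sum_id_i'=0,\qquad V\equiv\sum_i\|d_i'\|^2\le\sum_i\|d_i\|^2 .$$
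Divide $G$ into dyadic intervals $J$ of a common length $\tau$. We have $f(J)=\frac{\tau}{kn}u+f'(J)$ and $\sum_Jf'(J)=0$. Hence
$$\sum_J\|f(J)\|^2=\frac{\tau}{kn}\|u\|^2+\sum_J\|f'(J)\|^2 .$$

If $\tau\ge n$, each $J$ is a union of whole permutations and $f'(J)=0$.

If $\tau<n$, we enlarge the last sum to all dyadic intervals of length $\tau$ in the base sequence. By (5), the permutations $\sigma_r$ with $r\neq0$ contribute $k^{-2}$ times
$$(n-1)V+(\tau-1)\sum_{i\ne j}\langle d_i',d_j'\rangle=(n-\tau)V .$$
By Cauchy–Schwarz, $\sigma_0$ contributes at most $k^{-2}\tau V$. The total is at most $nV/k^2$, which proves:

**Lemma 2.** With $f_t=d_{c_t}/k$, $u=\sum_id_i$ and $\theta=n/k^2$, every level $j\le\ell$ satisfies
$$\sum_{J\subseteq G\text{ of level }j}\|f(J)\|^2\le\|u\|^2+\theta\sum_i\|d_i\|^2 . \tag{11}$$

#### 3.2.3 An Operator Inequality

It remains to choose the $d_i$. Testing the error against a decomposition into blocks is the standard device of subspace correction theory [Xu92, GO95]. We take
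$$\zeta=(S+\theta I)^{-1}x,\qquad d_i=R_i\zeta,\qquad u=S\zeta,$$
and define
$$\Phi=\langle u,x\rangle=\|u\|^2+\theta\langle\zeta,S\zeta\rangle=\langle x,S(S+\theta I)^{-1}x\rangle .$$
Because $R_i^2\preceq R_i$, the right side of (11) is at most $\Phi$. Lemmas 1 and 2 therefore give
$$\Big|\sum_{t\in G}\langle f_t,x_{\{t\}}-x\rangle\Big|\le bH\sqrt{D\Phi}. \tag{12}$$

Next apply Cauchy–Schwarz to the semidefinite forms $R_{c_t}$, and use (4) and (8) at the leaves:
$$
\Big|\sum_{t\in G}\langle f_t,x_{\{t\}}\rangle\Big|
\le\frac1k\Big(\sum_{t\in G}\langle\zeta,R_{c_t}\zeta\rangle\Big)^{1/2}\Big(\sum_{t\in G}\langle x_{\{t\}},R_{c_t}x_{\{t\}}\rangle\Big)^{1/2}
\le\Big(\frac{\langle\zeta,S\zeta\rangle D}{k}\Big)^{1/2}\le\sqrt{D\Phi}. \tag{13}
$$
The last step uses $1/k\le\theta$.

Since $\sum_t\langle f_t,x\rangle=\Phi$, inequalities (12) and (13) yield $\Phi\le(bH+1)\sqrt{D\Phi}$. The vector $x$ was arbitrary, so we have shown:

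**Lemma 3.** For every system, and every node $G$ of length $kn$ with $k\ge1$,
$$I-U_G^2\ \succeq\ \frac1{(bH+1)^2}\,S\Big(S+\frac n{k^2}I\Big)^{-1}. \tag{14}$$

This inequality needs no gap, and does not involve the dimension of the space.

### 3.3 The Halving Time

Suppose that the gap is at least $\lambda$, and consider a level with $\tau_\ell=kn$, $k\ge1$. By (14), each word of that level removes at least a fraction $1/Z$ of the squared norm, where
$$Z=(bH+1)^2\Big(1+\frac n{k^2\lambda}\Big).$$
So $\lceil Z\rceil$ such words reduce the squared norm by a factor of at least $e$. Any stretch of the clock as long as $\lceil Z\rceil+1$ of these words contains $\lceil Z\rceil$ complete ones. Hence the squared norm is halved in any stretch of
$$3\cdot2^H(bH+1)^2\,n\Big(k+\frac n{k\lambda}\Big) \tag{15}$$
updates.

Let $k_0=\min(n,\sqrt{n/\lambda})$, which is at least 1. Take the lowest level with $k\ge k_0$. Then $k\le bk_0$, and
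$$k+\frac n{k\lambda}\le(b+1)\sqrt{\frac n\lambda}+\frac1\lambda . \tag{16}$$
The choice of level belongs only to the analysis. The clock does not depend on $\lambda$.

Now suppose that the period may not exceed $pN$ updates, where $p\ge2^{H+1}b$. If the word of the root is too long, repeat instead the first word of the highest level $\ell'$ with $2^{\ell'}\tau_{\ell'}\le pN$. Write $\tau_{\ell'}=k'n$. The maximality of $\ell'$ and the bound $n<2N$ give
$$k'>\frac p{2^{H+1}b}\ge1 .$$
If $k'\ge k_0$, the preceding argument applies unchanged. Otherwise use (15) at level $\ell'$, where
$$k'+\frac n{k'\lambda}\le\sqrt{\frac n\lambda}+2^{H+1}b\,\frac n{p\lambda}. \tag{17}$$

Combining (15), (16) and (17) gives our main result.

**Theorem 1.** There is an absolute constant $C$ such that, with $\Gamma=e^{C\sqrt{\log N}}$, the following hold for all $N\ge2$.

(a) The nested clock has period at most $\Gamma N$ sweeps. For every system of gap at least $\lambda$, every stretch of
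$$\Gamma\Big(\frac1\lambda+\sqrt{\frac N\lambda}\Big)$$
sweeps of this clock at least halves the squared norm of every vector.

(b) For every $p\ge\Gamma$ there is an explicit clock of period at most $p$ sweeps, depending only on $N$ and $p$, for which the same conclusion holds with
$$\Gamma\Big(\frac1\lambda+\sqrt{\frac N\lambda}+\frac N{p\lambda}\Big)$$
sweeps.

Since the stretch may begin anywhere, the convergence is geometric. Section 2.2 turns part (a) into a comparison that holds separately for each target distribution.

**Corollary 1.** Let $\pi$ be any distribution on $N$ variables whose random-scan Gibbs sampler has spectral gap $1/t_{\rm rel}>0$. Under the nested clock, the $\chi^2$ divergence from $\pi$ is at least halved in every
$$\Gamma\,\big(t_{\rm rel}+N\sqrt{t_{\rm rel}}\big)$$
updates. When $t_{\rm rel}\ge N^2$ this is at most $2\Gamma t_{\rm rel}$.

### 3.4 Notes on the Solution

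The clock need not be stored. With idle letters retained, its $t$-th letter is found by descending $H$ levels of the tree and performing one field multiplication.

The factor $\Gamma$ is large at practical sizes, and we make no experimental claim.

For linear equations, Chebyshev acceleration gives $O(\sqrt{N/\lambda})$ sweeps deterministically, at the price of storing and extrapolating earlier states. Theorem 1 concerns plain updates made in place. This is why it applies to samplers, for which such extrapolation of distributions is not generally available.

Corollary 1 compares $L^2$ rates. On a finite state space it yields a total variation bound with the usual additional factor $\log(1/\min\pi)$.

## 4 LIMITS ON ALL FIXED CLOCKS

Throughout this section $0<\lambda\le1/2$, and we use only systems of lines. The letters $c$ and $C_1$ denote positive absolute constants.

Woodworth and Srebro [WS16] proved a square-root lower bound for deterministic finite-sum optimization by hiding each step of progress from the components currently being queried. Their components have high rank. We also divide time according to the letters recently used, but a different construction is needed when each block is a single neuron.

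### 4.1 Shadow Trajectories

We will not solve the dynamics exactly. Let $y_t$ be any sequence for which $y_t-y_{t-1}$ lies on the line updated at time $t$. Then $U_{w_t}y_t=U_{w_t}y_{t-1}$, so
$$x_t-y_t=U_{w_t}(x_{t-1}-y_{t-1})-R_{w_t}y_t .$$
The two terms on the right are orthogonal. By induction,
$$\|x_t-y_t\|^2\le\|x_0-y_0\|^2+\sum_{s=1}^{t}\|R_{w_s}y_s\|^2 . \tag{18}$$
This is a form of the energy relation known in adaptive filtering [HSK96]. It suffices to find a *shadow* $y_t$ that stays near $x_0$ and is nearly orthogonal to each line when that line is updated.

### 4.2 A Slow Network for a Given Word

Let $W$ be a word of length $L=pN$ that contains every letter, and assume $p\le N/6400$. Since $p\ge1$, this forces $N\ge6400$.

#### 4.2.1 Roles of the Neurons

Put $g=\lfloor N/20\rfloor\ge N/40$. Cut $W$ from left to right into segments, closing each segment as soon as it contains $g$ distinct letters. Attach any remainder to the last segment.

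Each of the resulting $M$ segments contains between $g$ and $2g$ distinct letters, so
$$10\le M\le L/g\le40p\le g/4 .$$
We index the segments by $r=1,\dots,M$, read modulo $M$, and write $L_r$ for their lengths.

For each $r$ in turn, choose a new letter $j_r$ occurring in segment $r$, called a *carrier*. Fewer than $g/4$ letters occur more than $4L/g$ times in $W$, and at most $g/4$ have already been chosen. Excluding both kinds leaves at least $g/2$ candidates. Take the candidate that occurs least often in segments $r-1$, $r$ and $r+1$, and call those occurrences *near*. There are at most $2(L_{r-1}+L_r+L_{r+1})/g$ of them. Summing over $r$, the carriers together have
$$\text{at most }240p\text{ near occurrences, and at most }6400p^2\text{ occurrences in all.} \tag{19}$$

Next choose for each $r$ a new letter $j'_r$, called an *anchor*, that does not occur in segment $r$ or $r+1$. This is possible because $4g+2M<N$.

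The remaining $N'=N-2M$ letters are *loads*. Note that $N'\ge N/2$ and $N'\ge8g$. Let $F_r$ be the set of loads occurring in segment $r$ or $r+1$, so that $|F_r|\le4g\le N'/2$. For a load $i$ define
$$\gamma_{ir}=\begin{cases}-1,&i\in F_r,\\ |F_r|/(N'-|F_r|),&i\notin F_r.\end{cases}$$
Then
$$|\gamma_{ir}|\le1,\qquad\sum_{\text{loads }i}\gamma_{ir}=0 . \tag{20}$$
Finally put
$$\beta=2\sqrt{\lambda/N'},\qquad\alpha=\beta\sqrt M,\qquad\text{so that}\quad\alpha^2\le320\,\lambda p/N . \tag{21}$$

#### 4.2.2 A Convex Objective

Work in the space with orthonormal basis $e_*,e_1,\dots,e_M$, and write $e_0=e_M$. Define
$$a_{j_r}=e_r-e_{r-1},\qquad a_{j'_r}=e_r,\qquad a_i=\beta e_*+\frac1{\sqrt M}\sum_{r=1}^M\gamma_{ir}e_r\quad(i\text{ a load}). \tag{22}$$

All these vectors have squared norm at most 4. By (20), the sum of $a_ia_i^T$ over the loads has no cross terms between $e_*$ and the $e_r$. The loads therefore contribute at least $\frac14N'\beta^2e_*e_*^T=\lambda e_*e_*^T$ to $S$. The anchors contribute $\sum_re_re_r^T$. So the gap is at least $\lambda$.

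Start the network at $x_0=e_*$ and the shadow at $y_0=e_*+\alpha e_0$, and repeat $W$. On each pass through segment $r$, add $\alpha a_{j_r}$ to the shadow at the first occurrence of $j_r$. Leave it unchanged at all other times. Throughout segment $r$ the shadow is then either $e_*+\alpha e_{r-1}$ or $e_*+\alpha e_r$.

There are three kinds of update in that segment.

- A load $i$ belongs to both $F_{r-1}$ and $F_r$, so $\langle a_i,y_t\rangle=\beta-\alpha/\sqrt M=0$.
- An anchor $j'_s$ has $s\notin\{r-1,r\}$, so its line is orthogonal to $y_t$.
- A carrier $j_s$ has its line orthogonal to $y_t$ unless $s\in\{r-1,r,r+1\}$. In that case the occurrence is near, and $\|R_{j_s}y_t\|^2\le\alpha^2/2$.

During the first $\rho$ repetitions of $W$, (18) and (19) thus give $\|x_t-y_t\|^2\le\alpha^2(1+120\rho p)$. Also $\|y_t-x_0\|=\alpha$. By (21),
$$\|x_t-x_0\|^2\le C_1\rho\,\lambda p^2/N . \tag{23}$$

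#### 4.2.3 A Strictly Convex Objective

To make the vectors independent, take further orthonormal vectors $o_1,\dots,o_N$, orthogonal to $e_1,\dots,e_M$. In (22), delete the term $\beta e_*$ and add $2\sqrt\lambda\,o_i$ to the vector of every letter $i$.

The Gram matrix is now at least $4\lambda I$, and its diagonal entries are at most $2+4\lambda\le4$. So the vectors are independent, and the gap on their span is at least $\lambda$.

Redefine
$$e_*=\frac1{\sqrt{N'}}\sum_{\text{loads }i}o_i .$$
By (20) this is a multiple of the sum of the load vectors, so it lies in the span. Start from $x_0=e_*$ and use the same rule for the shadow, for a single pass through $W$. Inequality (18) remains valid in the ambient space.

Each carrier that has moved now leaves a term $2\alpha\sqrt\lambda\,o_{j_r}$ in the shadow. Loads and anchors are still orthogonal to the shadow when they are updated. For a carrier, the inner product with the shadow changes by at most $4\lambda\alpha$. Its contribution to (18) is therefore at most $\alpha^2+16\lambda^2\alpha^2$ at a near occurrence, and at most $16\lambda^2\alpha^2$ at any other. Moreover $\|y_t-x_0\|^2\le\alpha^2(1+4\lambda M)$. By (19) and (21),
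$$\|x_t-x_0\|^2\le C_1\big(\lambda p^2+\lambda^3p^3\big)/N . \tag{24}$$

We have proved:

**Lemma 4.** Let $W$ contain every letter and have length $pN$, where $p\le N/6400$, and let $0<\lambda\le1/2$. There is a system of lines of gap at least $\lambda$, and a unit vector $x_0$, for which (23) holds throughout the first $\rho$ repetitions of $W$, for every $\rho\ge1$. There is also such a system with a strictly convex objective for which (24) holds throughout one pass.

### 4.3 The Lower Bound

We obtain the three terms of Theorem 1 in turn. Observe that a unit vector with $\|x_t-x_0\|\le1/4$ has not yet lost half its squared norm.

*The term $1/\lambda$.* Take $\lfloor N/2\rfloor$ mutually orthogonal planes, each containing two lines whose angle has cosine $1-\lambda$. Add one more orthogonal line if $N$ is odd. The objective is strictly convex and the gap is $\lambda$.

In each plane, start with a unit vector orthogonal to one of the two lines. Every update in that plane multiplies its squared norm by $1$ or by $(1-\lambda)^2$, and so removes at most $2\lambda$. Halving the total takes at least $\lfloor N/2\rfloor/(4\lambda)$ updates. This holds for attention mechanisms as well as for clocks.

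This term dominates the others up to a constant when $N$ is bounded. We may therefore assume from now on that $N$ is large.

*The term $\sqrt{N/\lambda}$.* This is at most $1/\lambda$ when $\lambda\le1/N$, so suppose $\lambda>1/N$. Choose $p$, with $pN$ an integer, within a factor of two of $c\sqrt{N/\lambda}$. For small $c$ and large $N$ we have $2\le p\le N/6400$.

Let $W$ consist of the first $(p-1)N$ letters of the clock, followed by $1,\dots,N$. For small $c$ the right side of (23), with $\rho=1$, is at most $1/16$. So the clock needs more than $p-1$ sweeps.

The same argument, with (24) and with $p$ of order $c\min(\sqrt{N/\lambda},\,N^{1/3}/\lambda)$, applies to strictly convex objectives.

*The term $N/(p\lambda)$.* Suppose that the clock repeats a word $W$ of length $pN$. If $W$ omits a letter, the clock fails to converge for $N$ orthogonal lines. If $p>N/6400$, the term is $O(1/\lambda)$.

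Otherwise let $\rho=\lfloor N/(16C_1\lambda p^2)\rfloor$. If $\rho=0$, then $N/(p\lambda)=O(\sqrt{N/\lambda})$. If $\rho\ge1$, then by (23) the clock needs more than
$$\rho p\ge \frac N{32C_1p\lambda}$$
sweeps.

Taking the worst of these examples completes the proof of the following theorem.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $N\ge2$, all $0<\lambda\le1/2$ and every clock $w$:

(a) $K_w(\lambda)\ge c\,\big(1/\lambda+\sqrt{N/\lambda}\,\big)$.

(b) If $w$ has period at most $p$ sweeps, then $K_w(\lambda)\ge c\,\big(1/\lambda+\sqrt{N/\lambda}+N/(p\lambda)\big)$.

Both bounds already hold for exact single-neuron relaxation of convex quadratic objectives.

(c) If those objectives are required to be strictly convex, the worst-case halving time is still at least
$$c\,\Big(\frac1\lambda+\min\Big\{\sqrt{\frac N\lambda},\ \frac{N^{1/3}}\lambda\Big\}\Big)$$
sweeps. This agrees with (a) when $\lambda\le N^{-1/3}$.

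### 4.4 A Note on Samplers

Part (c) carries over to Gibbs sampling. Let $\pi$ be the centered Gaussian distribution whose precision matrix is the positive definite matrix $A$ of the example.

The map taking $y$ to the linear function $\mathbf v\mapsto y^TA\mathbf v$ embeds the space of section 2.1 isometrically in $L^2(\pi)$. Under it, the heat-bath update of neuron $i$ acts as the relaxation operator $U_i$.

On Hermite polynomials of degree $d\ge1$, the same update acts as $U_i^{\otimes d}$. Since $U_i$ is a projection, $U_i^{\otimes d}\preceq U_i\otimes I\otimes\cdots\otimes I$. Summing over $i$ shows that the sampler has gap at least $\lambda$ in every degree, and hence on all mean-zero functions. The slow vector of Theorem 2(c) is thus a slow vector for a Gibbs sampler of gap at least $\lambda$.

## 5 DISCUSSION AND CONCLUSIONS

We have treated the order of clock phases as the variable of a meta-optimization problem, for networks whose updates are positive self-adjoint contractions. For $\lambda\le1/2$ the best worst-case halving time is $1/\lambda+\sqrt{N/\lambda}$ sweeps, up to a factor $e^{O(\sqrt{\log N})}$. One explicit clock, made of nested loops, attains it for every such network.

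This measures what data-dependent control is worth in the worst case. For linear networks its advantage over the best fixed clock is $1+\sqrt{N\lambda}$, up to the same factor. So the polynomial advantage of attention disappears once $\lambda\le1/N$, although attention may do much better than its guarantee on a particular problem. For stochastic networks the comparison with the random scan holds for each distribution separately, however multimodal. By Theorem 2(b), a periodic clock that matches the random order within $N^{o(1)}$ on all systems of small gap must have a period of at least $N^{2-o(1)}$ updates, so the period of the nested clock is also nearly optimal.

Three questions remain.

1. We do not know whether the factor $e^{O(\sqrt{\log N})}$ can be removed.
2. For strictly convex single-neuron relaxation and for single-variable Gibbs samplers, our bounds do not meet when $\lambda$ is much larger than $N^{-1/3}$.
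3. Inequality (7) depends on linearity, so Theorem 1 does not cover deterministic networks with sigmoid neurons.
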